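# PRIVATE RANKING OF PUBLIC CANDIDATES WITH WASSERSTEIN GUARANTEES FOR EVERY PREFIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $D$ be a sensitive dataset of $n$ records and $C$ a public set of $k$ candidates in a metric space. Known methods privately select $m$ candidates, with repetition, that are close to $D$ in 1-Wasserstein distance, for one size $m$ fixed in advance. We ask for a single ranking in which every prefix is a good selection. Let $\mathrm{OPT}_j$ be the least error of a size-$j$ selection with respect to the nearest-neighbor histogram of $D$, and let $\overline{\mathrm{OPT}}_m$ be its average over $m\le j\le 2m$. In every finite metric space, we compute in polynomial time a ranking whose first $m$ entries have error $O(\sqrt{\log 2m})\,\overline{\mathrm{OPT}}_m$, for all $m$ at once. This factor is optimal, already on the line. For $\varepsilon\le1$, the same bound holds with high probability under pure $\varepsilon$-differential privacy, with no additive privacy term, for all $m$ up to $n\varepsilon/\mathrm{polylog}(k,n)$. This range is optimal up to logarithmic factors. The main step shows that $m\,\overline{\mathrm{OPT}}_m$ equals, up to constants, the cost of a rent-or-buy network on the data, so that one tree serves every size. Against $\mathrm{OPT}_m$ itself, we prove that a nonprivate ranking with factor $O(\log 2m)$ exists. We do not determine the optimal factor for that stricter benchmark.

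## 1 INTRODUCTION

Training-free methods for differentially private (DP) synthetic data draw candidates from a public generator and use the sensitive records only to choose among them (Lin et al., 2024). Anonymous (2026) studies this choice as the problem of finding a size-$m$ multiset of candidates close to the data in 1-Wasserstein distance. Using a random tree embedding, that work obtains expected error $O(\log k)\,\mathrm{OPT}_m$ plus a privacy term proportional to the diameter of the candidate set.

That guarantee concerns one value of $m$. A released dataset, however, has many users, who can afford different numbers of examples. Selecting again for each size divides the privacy budget and produces unrelated sets. A *ranking* avoids both problems, since each user keeps its first $m$ entries.

Even without privacy, it is not clear that good rankings exist. Optimal selections of different sizes need not be nested. For the uniform distribution on an interval, a random order loses a factor $\sqrt m$, and every sequence loses a factor $\sqrt{\log m}$ infinitely often (Graham, 2020). The optimal sequences that we know of are built for particular measures, such as Lebesgue measure on a cube.

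We show that the interval is the worst case among all datasets in all metric spaces, when the optimum is averaged over nearby sizes. Our contributions are as follows:

- We characterize the averaged optimum $\overline{\mathrm{OPT}}_m$, up to absolute constants, as a network design cost (Theorem 2). One data-dependent tree therefore captures it for every $m$, with no $\log k$ distortion.
- We order any dataset in deterministic polynomial time so that every prefix has error $O(\sqrt{\log 2m})\,\overline{\mathrm{OPT}}_m$ (Theorem 3). If separate selections attain a rate $m^{-s}$ with $s<1$, the ranking attains it too, up to a factor $O((1-s)^{-1/2})$. Both factors are optimal.
- For $\varepsilon\le 1$, we give a polynomial-time $\varepsilon$-DP ranking that, with high probability, has the same guarantee for all $m\le n\varepsilon/\mathrm{polylog}(k,n)$ (Theorem 4).
- We show that some nonprivate ordering is, in addition, within $O(\log 2m)$ of $\mathrm{OPT}_m$ at every size $m\le n$ (Theorem 6). This result is efficient only when good single-size selections are supplied.

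## 2 PRELIMINARIES

**Notation.** The set $C$ consists of $k$ points of a metric space with distance $d$, and has diameter $\Delta$. Balls $B(x,\rho)\subseteq C$ are closed. Two datasets are adjacent if they differ by replacing one record. A mechanism is $\varepsilon$-DP if adjacent datasets change the probability of any event by a factor of at most $e^\varepsilon$.

We identify multisets with counting measures. For a signed measure $b$ of total mass zero, $\|b\|$ is the least cost of transporting its negative part to its positive part. This is a norm, and $W_1(\mu,\mu')=\|\mu-\mu'\|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\log$ is to base 2. Running times count operations on real numbers.

**Problem statement.** As in Anonymous (2026), we move each record to its nearest candidate and let $h$ be the resulting empirical distribution. This move costs $A(D,C)$, the average distance from the records to $C$, which no selection can avoid. Adding $A(D,C)$ to any error bound below gives a bound with respect to $D$. Define

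$$\mathrm{OPT}_j=\min_{\nu}W_1(h,\nu/j),\qquad \overline{\mathrm{OPT}}_m=\frac1{m+1}\sum_{j=m}^{2m}\mathrm{OPT}_j,$$

where $\nu$ ranges over size-$j$ multisets in $C$. A ranking is a sequence $c_1,c_2,\dots$ in $C$, with repetition allowed. We write $\nu_m=\sum_{i\le m}\delta_{c_i}$ and $q_m=\nu_m/m$. Our sharpest bounds use

$$\Phi_m=\sum_{i=0}^{\lfloor\log m\rfloor}\frac{2^{-i}}{\sqrt{i+1}}\;\overline{\mathrm{OPT}}_{\lceil m/2^i\rceil}.$$

Each $\mathrm{OPT}_j$ is a 1-Lipschitz function of $h$, so

$$\Phi_m(h')\le\Phi_m(h)+2W_1(h,h').\tag{1}$$

**Tree metric.** Let $T$ be a rooted tree whose vertices lie in $C$ and include the support of $h$. Let $T_v$ be the subtree at $v$, and let $w_v$ be the distance from $v$ to its parent. Sums over $v$ omit the root. Routing mass along $T$ gives, for $b$ supported on $T$,

$$\|b\|\le\|b\|_T:=\sum_v w_v|b(T_v)|.$$

We use the following result.

**Fact 1 (Goel & Post, 2012).** *Given a finite metric space, a root and nonnegative integer demands, one can find in deterministic polynomial time a tree connecting the demands to the root with the following property. For every concave nondecreasing $f$ with $f(0)=0$, its cost $\sum_v w_vf(\text{demand in }T_v)$ is at most an absolute constant times the least such cost of any tree.*

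From now on, $T$ is this tree for the demands $nh$, with a root $r\in C$ that minimizes $\sum_xh(x)d(x,r)$. Its *rent-or-buy cost* is

$$R(x)=\sum_v w_v\min\{1,\;x\,h(T_v)\}.$$

The function $R$ is concave and nondecreasing, with $R(0)=0$.

**Related work.** Approximation by uniform measures of one given size is known as empirical quantization (Quattrocchi, 2024). Sequences that are good at all sizes have been studied on the interval (Graham, 2020), on tori (Brown & Steinerberger, 2020) and on cubes (Gwozdz, 2026). Boedihardjo (2025) treats general measures and compares independent samples with optimal quantizers, but independent samples cannot in general beat the rate $m^{-1/2}$. Mettu & Plaxton (2003) give nested $k$-median solutions with a constant factor. There the centers are reweighted at every size, so the obstruction on the interval does not arise.

On the private side, Feldman et al. (2024) give instance-optimal Wasserstein density estimates up to logarithmic factors, and Anonymous (2026) treats one fixed output size. Neither produces a ranking.

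Several of our tools are borrowed. Systematic sampling is due to Madow (1949), and Gerber et al. (2019) study resampling along a spatial order. Recursive halving in a Hilbert norm appears in herding and thinning (Harvey & Samadi, 2014; Dwivedi & Mackey, 2024). Our lower bound on $\overline{\mathrm{OPT}}_m$ uses moats in the style of Goemans & Williamson (1995). The private mechanism combines the ball selection of Mettu & Plaxton (2003), the subsampling argument of Ghazi et al. (2024), and noisy dyadic counts along a path (Dwork et al., 2010; Boedihardjo et al., 2024).

## 3 TWO RANKING ALGORITHMS

We first rank a known histogram. We then obtain a private ranking by applying the same algorithm to a private histogram.

### 3.1 Tree ranking

The value $\mathrm{OPT}_m$ depends on arithmetic accidents. For two atoms of equal mass, it vanishes exactly when $m$ is even. Averaging over sizes removes these accidents and leaves a geometric quantity.

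**Theorem 2 (Characterization of the averaged optimum).** *For every $m\ge1$,*

$$m\,\mathrm{OPT}_m\le2R(m)\qquad\text{and}\qquad R(m)\asymp m\,\overline{\mathrm{OPT}}_m.$$

The proof is in Appendix A. Its idea is that a set of mass $x$ forces transport across its boundary whenever $jx$ is far from an integer. This happens for a constant fraction of $j\in[m,2m]$ unless $x$ or $1-x$ is much smaller than $1/m$.

It remains to order the $n$ points of $nh$ so that subtree counts stay close to their targets. Put

$$\psi(x)=\begin{cases}x,&0\le x\le1,\\ \sqrt{1+\ln x},&x\ge1,\end{cases}\qquad\qquad\Psi(m)=\sum_vw_v\,\psi\big(m\,h(T_v)\big).$$

**Systematic sampling.** To take $j$ points from a multiset of size $s$, list it in depth-first order of $T$ and choose an offset $u\in\{0,\dots,s-1\}$. Keep the $i$th point if $\lfloor(ij+u)/s\rfloor>\lfloor((i-1)j+u)/s\rfloor$.

**Milestones.** Let $m_0=0$ and $m_1=1$. Let $m_{t+1}$ be the least $m>m_t$ with $\Psi(m)\ge2\Psi(m_t)$, or $n$ if no such $m\le n$ exists. Given $\nu_{m_t}$, obtain $\nu_{m_{t+1}}$ by adding a systematic sample of the unused points. Choose the offset that minimizes $\|\nu_{m_{t+1}}-m_{t+1}h\|_T$.

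**Bisection.** Let $S$ be the multiset added between two consecutive milestones, let $s=|S|$, and let $S_j$ denote its first $j$ points, which are still to be chosen. Define the Euclidean seminorm

$$|b|_S^2=\sum_{v:\,S(T_v)\ge1}\frac{w_v\,b(T_v)^2}{\psi(S(T_v))}.$$

Start from $S_0=0$ and $S_s=S$. Given $S_a\le S_b$ with $b-a\ge2$, put $c=\lfloor(a+b)/2\rfloor$. Form $S_c$ by adding to $S_a$ a systematic sample of $c-a$ points of $S_b-S_a$, with the offset that minimizes $|S_c-(c/s)S|_S$. Then recurse on $[a,c]$ and $[c,b]$.

The resulting order of $nh$ is repeated periodically. We call this algorithm *tree ranking*.

**Theorem 3 (Guarantees for tree ranking).** *Tree ranking is deterministic and computes its period in polynomial time. For every $m\ge1$,*

$$W_1(h,q_m)\lesssim\Phi_m\lesssim\sqrt{\log 2m}\;\overline{\mathrm{OPT}}_m.$$

*If $\mathrm{OPT}_j\le\alpha j^{-s}$ for all $j$, where $0\le s<1$, then $W_1(h,q_m)\lesssim\alpha m^{-s}/\sqrt{1-s}$.*

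The square root arises because the squared errors of the $\log m$ bisection levels add. The proof is in Appendix B.

By Theorem 2, $\mathrm{OPT}_j\lesssim\overline{\mathrm{OPT}}_j\lesssim\overline{\mathrm{OPT}}_m$ for all $j\ge m$. Hence $\mathrm{OPT}_j\ge\overline{\mathrm{OPT}}_m/2$ for a constant fraction of the sizes $j$ in each window $[m,2m]$. At those sizes, the ranking is within $O(\sqrt{\log 2j})$ of $\mathrm{OPT}_j$ itself.

### 3.2 Private tree ranking

Fix $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, and set

$$\Lambda=\Big\lceil2\ln\frac{2k^2}\beta+\ln^{3/2}(2+n\varepsilon)\,\ln\frac6\beta\Big\rceil,\qquad M=\Big\lfloor\frac{n\varepsilon}{80\Lambda}\Big\rfloor.$$

**Center selection.** Keep each record independently with probability $\varepsilon/5$. Starting from $Y=\emptyset$, scan the pairs $(c,\rho)$ with $c\in C$ and $\rho\in\{d(c,c'):c'\in C\}$ in a fixed order of nondecreasing $\rho$. Skip a pair if $d(c,Y)\le4\rho$. Otherwise, let $N(c,\rho)$ count the kept records whose nearest candidate lies in $B(c,\rho)$. With probability $\min\{1,2^{N(c,\rho)-2\Lambda}\}$, add $c$ to $Y$ with radius $\rho_c=\rho$. If $Y$ ends up empty, output a fixed ranking.

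**Mass estimation.** Order $Y$ as $y_1,\dots,y_J$ along a path of length at most twice that of its minimum spanning tree, and put $g_i=d(y_i,y_{i+1})$. Move the mass of $h$ to nearest points of $Y$, obtaining $h'$. Let $\ell=\lceil\log J\rceil+1$. For every dyadic interval of indices, release its count under $nh'$ with independent $\mathrm{Lap}(4\ell/\varepsilon)$ noise. Sums of at most $\ell$ released counts give estimates $\widehat P_i$ of the prefix counts $P_i=nh'(\{y_1,\dots,y_i\})$.

**Projection and ranking.** By dynamic programming, find integers $0\le\widetilde P_1\le\dots\le\widetilde P_J=n$ minimizing $\sum_{i<J}g_i|\widetilde P_i-\widehat P_i|$. They are the prefix counts of a histogram $\widetilde h$ on $Y$. Output the tree ranking of $\widetilde h$.

**Theorem 4 (Guarantees for private tree ranking).** *Assume $M\ge1$. The mechanism is $\varepsilon$-DP and runs in polynomial time. With probability at least $1-\beta$, simultaneously for all $m\ge1$,*

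$$W_1(h,q_m)\lesssim\Phi_m+\overline{\mathrm{OPT}}_M.$$

*In particular, $W_1(h,q_m)\lesssim\sqrt{\log2m}\;\overline{\mathrm{OPT}}_m$ for every $m\le M$. Moreover, $\overline{\mathrm{OPT}}_M\le\min_j\{\mathrm{OPT}_j+\Delta j/M\}$.*

Up to size $M$, privacy therefore changes only the constant in Theorem 3, and the diameter plays no role. Longer prefixes keep an error floor of order $\overline{\mathrm{OPT}}_M$. The last inequality compares this floor with the single-size bound of Anonymous (2026) at its best size. The factor $\log k$ on $\mathrm{OPT}_j$ disappears, and $\Lambda$ replaces the logarithm in the privacy term. The proof is in Appendix C.

## 4 LOWER BOUNDS

Two examples show that the factor $\sqrt{\log m}$ and the threshold $M$ are essentially forced. The first is a finite form of the lower bound of Graham (2020). The second is a standard group privacy argument. Both are proved in Appendix D.

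**Proposition 5.**

*(a) Let $D=C=\{(i-\frac12)/n:1\le i\le n\}\subset[0,1]$. Then $\mathrm{OPT}_j\le1/(2j)$ for all $j$. For an absolute constant $c>0$ and all $2\le N\le n$, every ranking satisfies*

$$\frac1N\sum_{m\le N}m\,W_1(h,q_m)\ge c\sqrt{\log N}-2.$$

*(b) Let $\varepsilon\le1$, and let $n$ be a multiple of $\lceil1/\varepsilon\rceil$. There are a candidate set of diameter 1 and a family of datasets with $\mathrm{OPT}_j\le n\varepsilon/j$ for all $j$, such that every $\varepsilon$-DP mechanism outputting a distribution $q$ on $C$ has $\mathbb E\,W_1(h,q)\ge1/(1+e^2)$ on some dataset in the family.*

Part (a) rules out any factor $o(\sqrt{\log m})$, against either $\overline{\mathrm{OPT}}_m$ or $\mathrm{OPT}_m$. Taking $N=n=\lceil2^{1/(1-s)}\rceil$ shows that the factor $(1-s)^{-1/2}$ in Theorem 3 is also optimal as $s\to1$. Part (b) shows that, for $\beta\le 1/20$, the threshold $M$ in Theorem 4 cannot exceed a constant multiple of $n\varepsilon$.

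## 5 EXTENSIONS AND DISCUSSION

**Competing with the optimum at every size.** At special sizes, $\mathrm{OPT}_m$ can be far below $\overline{\mathrm{OPT}}_m$. One ordering can exploit all such sizes while retaining the bound of Theorem 3.

**Theorem 6.** *The multiset $nh$ has an ordering such that, for all $1\le m\le n$,*

$$W_1(h,q_m)\lesssim\min\{\log(2m)\,\mathrm{OPT}_m,\;\Phi_m\}.$$

*Given, for each $m\le n$, a size-$m$ multiset with error at most $\lambda\,\mathrm{OPT}_m$, one can compute such an ordering in polynomial time, with $\lambda\log(2m)$ in place of $\log(2m)$.*

The noiseless tree algorithm of Anonymous (2026), repeated on independent trees, supplies $\lambda=O(\log k)$ with high probability. Applying Theorem 6 to the private histogram $\widetilde h$ is post-processing. It preserves the error bound of Theorem 4 for $m\le n$ and adds the bound $O(\lambda\log 2m)(\mathrm{OPT}_m+\overline{\mathrm{OPT}}_M)$.

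**General measures.** The nonprivate results extend beyond finite datasets.

**Corollary 7.** *For every Borel probability measure $\mu$ on a compact metric space $X$, there is one infinite sequence in $X$ with $W_1(\mu,q_m)\lesssim\min\{\log(2m)\,\mathrm{OPT}_m,\Phi_m\}$ for all $m$. Here the benchmarks are defined for $\mu$ and multisets in $X$.*

Both statements are proved in Appendix E.

**Limitations and scope.** The sharp factor $\sqrt{\log m}$ is relative to the averaged optimum. Against $\mathrm{OPT}_m$ at every size, our bounds leave a gap between $\sqrt{\log m}$ and $\log m$. At a size where $\mathrm{OPT}_m$ is exceptionally small, a mechanism run for that size alone may beat Theorem 4. The rankings may repeat candidates. We have not optimized constants or run experiments.

## 6 CONCLUSION

Requiring Wasserstein selections to be nested costs a factor $\Theta(\sqrt{\log m})$ in the worst case over metric spaces, when measured against the optimum averaged over sizes between $m$ and $2m$. A ranking with this guarantee can be computed in polynomial time, and released under pure differential privacy for sizes up to nearly $n\varepsilon$. The main remaining question is whether the same factor is achievable against $\mathrm{OPT}_m$ at every size.

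## A SYSTEMATIC SAMPLING AND THE AVERAGED OPTIMUM

**Lemma 8 (Systematic sampling).** *Let $S'$ be a systematic sample of $j$ points from a multiset $S$ of size $s$, with a uniform offset. Put $\theta=j/s$ and $\xi=S'-\theta S$. Then $|S'|=j$. For every $v$, with $z=S(T_v)$,*

$$\mathbb E\,\xi(T_v)=0,\qquad\mathbb E|\xi(T_v)|\le2\min\{1,\theta z\},\qquad\mathbb E\,\xi(T_v)^2\le\tfrac14.$$

*The second moment equals $0$ if $z=0$ and $\theta(1-\theta)$ if $z=1$.*

*Proof.* The points in $T_v$ are consecutive in depth-first order, say at positions $i+1,\dots,i+z$. The number kept is $\lfloor(zj+u')/s\rfloor$, where $u'=(ij+u)\bmod s$ is uniform. It therefore equals $\lfloor\theta z\rfloor$ plus a Bernoulli variable whose mean is the fractional part of $\theta z$. All claims follow, the first by taking $v$ to be the root. □

Fix $m$, and let $\rho(x)$ be the least radius with $h(B(x,\rho(x)))\ge1/(4m)$. For $0<\kappa\le1$, an *$(m,\kappa)$-skeleton* is a nonempty set $Y\subseteq C$ with radii $\rho_y\ge0$ such that:

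1. $d(y,y')>4\max\{\rho_y,\rho_{y'}\}$ for distinct $y,y'\in Y$;
2. $h(B(y,\rho_y))\ge\kappa/m$ for all $y\in Y$;
3. $d(x,Y)\le4\rho(x)$ for all $x\in C$.

Write $\mathrm{MST}(Y)$ for the length of a minimum spanning tree of $Y$.

**Lemma 9 (Skeletons are cheap).** *Every $(m,\kappa)$-skeleton satisfies*

$$\sum_xh(x)d(x,Y)\le12\,\overline{\mathrm{OPT}}_m,\qquad\mathrm{MST}(Y)\le\frac{256}\kappa\,m\,\overline{\mathrm{OPT}}_m.$$

*Proof.* **Distance to the skeleton.** Fix $j\in[m,2m]$. An optimal selection and coupling split $h$ into $j$ pieces of mass $1/j$. The $i$th piece is sent to a point $p_i$, at mean distance $a_i$. At least half of this piece lies within $2a_i$ of $p_i$, and that half has mass at least $1/(4m)$. Hence $\rho(x)\le d(x,p_i)+2a_i$ for every $x$. Integrating over the pieces gives $\sum_xh(x)\rho(x)\le3\,\mathrm{OPT}_j$. Average over $j$ and use property 3.

**An arithmetic estimate.** Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. We claim that

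$$\frac1{m+1}\sum_{j=m}^{2m}\langle jx\rangle\ge\frac\kappa{16}\qquad\text{for }x\in[\kappa/m,\,1-\kappa/m].\tag{2}$$

By symmetry, assume $x\le1/2$. There is an integer $1\le l\le\lceil m/2\rceil$ with $\langle lx\rangle\ge\kappa/4$. Indeed, if $\lceil m/2\rceil x\le1/2$, take $l=\lceil m/2\rceil$. Otherwise, take the least $l$ with $lx\ge1/4$, which has $lx\le1/2$.

The window $[m,2m]$ contains at least $(m+1)/2$ pairs $(j,j+l)$, and each index lies in at most two of them. Summing $\langle jx\rangle+\langle(j+l)x\rangle\ge\langle lx\rangle$ over these pairs proves (2).

**Moats.** Assume $|Y|\ge2$, and let $t^*$ be the length of the longest edge of a minimum spanning tree of $Y$. For $0<t<t^*$, let $\mathcal K_t$ be the set of components of the graph joining points of $Y$ at distance at most $t$. Then $|\mathcal K_t|\ge2$, and Kruskal's algorithm gives

$$\mathrm{MST}(Y)=\int_0^{t^*}(|\mathcal K_t|-1)\,dt.$$

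For $K\in\mathcal K_t$, put $U_{K,t}=\{x\in C:d(x,K)\le t/2\}$. For fixed $t$, these sets are disjoint.

Call $(K,t)$ *usable* unless $K=\{y\}$ and $t<2\rho_y$. By property 1, each $y$ remains a singleton for all $t\le4\rho_y$. Thus usable pairs account for at least half of $\int_0^{t^*}|\mathcal K_t|\,dt$, and have total measure at least $\mathrm{MST}(Y)/2$.

If $(K,t)$ is usable, then $U_{K,t}$ contains $B(y,\rho_y)$ for each $y\in K$. For a singleton this is the definition of usable, and otherwise property 1 gives $\rho_y<t/4$. The set $U_{K,t}$ also misses $B(y',\rho_{y'})$ for each $y'\in Y\setminus K$, because $d(y',K)>\max\{t,4\rho_{y'}\}$. Hence $h(U_{K,t})\in[\kappa/m,1-\kappa/m]$.

Next, any two points $x,x'\in C$ satisfy

$$\int_0^{t^*}\sum_{K\in\mathcal K_t}\big|1_{U_{K,t}}(x)-1_{U_{K,t}}(x')\big|\,dt\le4d(x,x').\tag{3}$$

To see this, let $a=d(x,Y)\le b=d(x',Y)$. The integrand is $0$ for $t<2a$. It is $1$ for $2a\le t<2b$, an interval of length at most $2d(x,x')$. For $t\ge2b$, it is at most $2$, and it vanishes unless the nearest centers of $x$ and $x'$ lie in different components. That requires $t<2b+d(x,x')$, which proves (3).

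A multiset gives integer mass to every set $U$. Any transport from $jh$ to a multiset therefore moves mass at least $\langle jh(U)\rangle$ across the boundary of $U$. Integrating (3) against an optimal transport gives

$$\int_0^{t^*}\sum_{K\in\mathcal K_t}\langle jh(U_{K,t})\rangle\,dt\le4j\,\mathrm{OPT}_j.$$

Average over $j\in[m,2m]$ and apply (2) to the usable pairs. This yields $\frac\kappa{16}\cdot\frac12\mathrm{MST}(Y)\le8m\,\overline{\mathrm{OPT}}_m$. □

*Proof of Theorem 2.* For $m\le n$, apply Lemma 8 to $S=nh$ with $j=m$. Some offset gives $\|S'-mh\|_T\le2R(m)$. For $m>n$, add whole copies of $nh$ to a selection of size $m\bmod n$. This proves $m\,\mathrm{OPT}_m\le2R(m)$. By concavity, $R(j)/j\le R(m)/m$ for $j\ge m$, so also $m\,\overline{\mathrm{OPT}}_m\le2R(m)$.

For the reverse bound, scan $C$ in order of nondecreasing $\rho(x)$. Add $x$ to $Y$, with radius $\rho(x)$, whenever $d(x,Y)>4\rho(x)$. The result is an $(m,1/4)$-skeleton. Put $\bar d=\sum_xh(x)d(x,Y)$. The choice of the root gives, for any $y\in Y$,

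$$d(r,Y)\le\bar d+\sum_xh(x)d(x,r)\le\bar d+\sum_xh(x)d(x,y)\le2\bar d+\mathrm{MST}(Y).$$

Take a minimum spanning tree of $Y$, and attach $r$ and every other support point outside $Y$ to a nearest point of $Y$. For $f(z)=\min\{1,mz/n\}$, this tree costs at most $\mathrm{MST}(Y)+d(r,Y)+m\bar d$. Lemma 9 bounds this by $O(m\,\overline{\mathrm{OPT}}_m)$. The cost of $T$ for the same $f$ is $R(m)$, so Fact 1 completes the proof. □

## B DETAILS ON TREE RANKING

The function $\psi$ is concave, nondecreasing and 1-Lipschitz, and $\psi(x)\ge\min\{1,x\}$.

**Lemma 10 (Bisection).** *For any multiset $S$ of size $s$ on $T$, bisection produces an order such that, for every $0\le j\le s$,*

$$\|S_j-(j/s)S\|_T\le\sqrt2\sum_vw_v\,\psi(S(T_v)).$$

*Proof.* Write $e_j=S_j-(j/s)S$, $z_v=S(T_v)$ and $\psi_v=\psi(z_v)$. Subtrees with $z_v=0$ carry no error, and we omit them.

Consider the split of $[a,b]$ at $c$, and put $\theta=(c-a)/(b-a)\in[1/3,1/2]$. With a uniform offset, $e_c=(1-\theta)e_a+\theta e_b+\xi$, where $\xi$ is the mean-zero error of Lemma 8. Therefore

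$$\mathbb E|e_c|_S^2=(1-\theta)|e_a|_S^2+\theta|e_b|_S^2+\Big(\mathbb E|\xi|_S^2-\theta(1-\theta)|e_b-e_a|_S^2\Big).\tag{4}$$

Fix $v$, and put $z=(S_b-S_a)(T_v)$ and $y=(b-a)z_v/s$. The contribution of $v$ to the bracket in (4) is $w_v/\psi_v$ times

$$\mathbb E\,\xi(T_v)^2-\theta(1-\theta)(z-y)^2.$$

This quantity is at most $\frac12\min\{1,y\}$, by the following cases.

- If $y\ge1/2$, it is at most $1/4$.
- If $y<1/2$ and $z=0$, it is nonpositive.
- If $y<1/2$ and $z=1$, it equals $\theta(1-\theta)(2y-y^2)\le y/2$.
- If $y<1/2$ and $z\ge2$, it is at most $\frac14-\frac29\cdot\frac94<0$.

The chosen offset does at least as well as the average. An interval split at recursion depth $i\ge0$ has $2\le b-a\le\lceil s/2^i\rceil$, so $b-a\le2s/2^i$ and $y\le2z_v/2^i$. Since $e_0=e_s=0$, induction on the depth gives

$$|e_j|_S^2\le\sum_v\frac{w_v}{\psi_v}\sum_{i\ge0}\tfrac12\min\{1,2z_v/2^i\}\le\sum_v\frac{w_v}{\psi_v}\cdot\frac{4+\log z_v}2\le2\sum_vw_v\psi_v.$$

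Finally, Cauchy–Schwarz gives $\|e_j\|_T\le|e_j|_S\,(\sum_vw_v\psi_v)^{1/2}$. □

*Proof of Theorem 3.* If $\Psi(1)=0$, all the mass is at the root and there is nothing to prove. Otherwise, write $e_m=\nu_m-mh$.

**Milestones.** Let $a<b$ be consecutive milestones, and put $\theta=(b-a)/(n-a)\le b/n$. Sampling from $nh-\nu_a$ gives $e_b=(1-\theta)e_a+\xi$. Since $\theta\,(nh-\nu_a)(T_v)\le b\,h(T_v)$, Lemma 8 gives $\mathbb E\|\xi\|_T\le2R(b)\le2\Psi(b)$. The chosen offset therefore satisfies

$$\|e_b\|_T\le\|e_a\|_T+2\Psi(b).$$

The value of $\Psi$ at least doubles between positive milestones below $n$, and $e_n=0$. Thus $\|e_b\|_T\le4\Psi(b)$ at every milestone $b$.

**Intermediate sizes.** Let $a<m<b$ for consecutive milestones $a\ge1$ and $b$. Put $S=\nu_b-\nu_a$, $s=b-a$ and $j=m-a$. Since $S\le\nu_b$,

$$\sum_vw_v\psi(S(T_v))\le\Psi(b)+\|e_b\|_T\le5\Psi(b).$$

Also $e_m=(1-j/s)e_a+(j/s)e_b+(S_j-(j/s)S)$. Lemma 10 gives $\|e_m\|_T\le(4+5\sqrt2)\Psi(b)\le12\Psi(b)$.

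Concavity and the definition of $b$ give $\Psi(b)\le2\Psi(b-1)<4\Psi(a)\le4\Psi(m)$. Hence

$$\|e_m\|\le48\Psi(m)\tag{5}$$

for all $m\le n$. For $m>n$, we have $e_m=e_{m\bmod n}$, so (5) holds by monotonicity of $\Psi$.

**Comparison with the optimum.** Define the nondecreasing function

$$\Gamma(m)=\sum_{i=0}^{\lfloor\log m\rfloor}\frac{R(m/2^i)}{\sqrt{i+1}}.$$

For $0\le x\le m$,

$$\psi(x)\le\sqrt2\sum_{i=0}^{\lfloor\log m\rfloor}\frac{\min\{1,x/2^i\}}{\sqrt{i+1}}.$$

For $x\le1$, the first term suffices. For $x\ge1$, the terms with $2^i\le x$ sum to at least $\sqrt{\lfloor\log x\rfloor+1}$. It follows that $\Psi(m)\le\sqrt2\,\Gamma(m)$.

By concavity and Theorem 2, $R(m/2^i)\asymp R(\lceil m/2^i\rceil)\asymp(m/2^i)\,\overline{\mathrm{OPT}}_{\lceil m/2^i\rceil}$. Therefore

$$\Gamma(m)\asymp m\Phi_m,\qquad\Gamma(m)\le2\sqrt{\log2m}\;R(m)\lesssim m\sqrt{\log2m}\;\overline{\mathrm{OPT}}_m.\tag{6}$$

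Together with (5), this proves the first claim. If $\mathrm{OPT}_j\le\alpha j^{-s}$ for all $j$, then

$$\Phi_m\le\alpha m^{-s}\sum_{i\ge0}\frac{2^{-i(1-s)}}{\sqrt{i+1}}\lesssim\frac{\alpha m^{-s}}{\sqrt{1-s}}.$$

**Runtime.** After computing $T$, the algorithm fixes at most $n$ prefixes. For each, it evaluates at most $n$ offsets in polynomial time. □

## C DETAILS ON PRIVATE TREE RANKING

*Proof of Theorem 4.* **Privacy.** Fix a transcript $o$ of the scan, and let $Q(o\mid S)$ be its probability when the kept records are $S$. The transcript determines which pairs are skipped, and its accepted balls are disjoint. Adding one record to $S$ cannot increase the probability of any rejection. It changes the probability of at most one acceptance, by a factor of at most 2. Hence $Q(o\mid S+x)\le2Q(o\mid S)$.

Let $p=\varepsilon/5$, and let $Q_0(o)$ be the probability of $o$ when one specified record is left out of the dataset. For any value of that record, the probability of $o$ lies between $(1-p)Q_0(o)$ and $(1+p)Q_0(o)$. Since $(1+p)/(1-p)\le e^{\varepsilon/2}$, center selection is $\varepsilon/2$-DP.

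Given $Y$, the vector of dyadic counts has $\ell_1$ sensitivity at most $2\ell$, so its release is $\varepsilon/2$-DP. The remaining steps are post-processing. All steps take polynomial time.

**The centers form a skeleton.** Draw the acceptance coins of all pairs in advance. There are at most $k^2$ pairs. Since $M\ge1$, we have $80\Lambda\le n\varepsilon/M\le160\Lambda$.

If $h(B(c,\rho))\ge1/(4M)$, the binomial variable $N=N(c,\rho)$ has mean at least $4\Lambda$. By a Chernoff bound, $N\ge2\Lambda$ except with probability $e^{-\Lambda/2}$. In that case, the pair is accepted unless it is skipped.

If $h(B(c,\rho))<1/(64M)$, then $\mathbb EN\le\Lambda/2$. The coin accepts with probability at most

$$4^{-\Lambda}\,\mathbb E\,2^N\le4^{-\Lambda}e^{\Lambda/2}\le e^{-\Lambda/2}.$$

With probability at least $1-k^2e^{-\Lambda/2}\ge1-\beta/2$, no pair behaves exceptionally. Then $Y$ is an $(M,1/64)$-skeleton. Property 1 follows from the scanning order and the skipping rule, and property 2 from the second case above. Property 3 holds because each pair $(x,\rho(x))$ is skipped or accepted.

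Condition on such a $Y$. Lemma 9 gives

$$W_1(h,h')\le12\,\overline{\mathrm{OPT}}_M,\qquad G:=\sum_{i<J}g_i\lesssim M\,\overline{\mathrm{OPT}}_M.$$

The accepted balls are disjoint, so $J\le64M\le n\varepsilon$ and $\ell\lesssim\ln(2+n\varepsilon)$.

**Estimation error.** If $J=1$, then $\widetilde h=h'$. Otherwise, put $Z_i=\widehat P_i-P_i$ and $\sigma=8\ell^{3/2}/\varepsilon$. Each $Z_i$ is a sum of at most $\ell$ independent Laplace variables of scale $4\ell/\varepsilon$, so

$$\mathbb E\,e^{|Z_i|/\sigma}\le2\Big(1-\frac1{4\ell}\Big)^{-\ell}\le3.$$

By convexity, $\bar Z=\sum_{i<J}g_i|Z_i|/G$ satisfies the same bound. With probability at least $1-\beta/2$,

$$\bar Z\le\sigma\ln(6/\beta)\lesssim\Lambda/\varepsilon\lesssim n/M.$$

The true counts $P_i$ are feasible for the projection. Transporting along the path therefore gives

$$W_1(h',\widetilde h)\le\frac1n\sum_{i<J}g_i|\widetilde P_i-P_i|\le\frac{2G\bar Z}n\lesssim\overline{\mathrm{OPT}}_M.$$

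**Utility.** With probability at least $1-\beta$, we have shown that $W_1(h,\widetilde h)\lesssim\overline{\mathrm{OPT}}_M$. On this event, Theorem 3 for $\widetilde h$ and (1) give, for all $m$,

$$W_1(h,q_m)\lesssim W_1(h,\widetilde h)+\Phi_m(\widetilde h)\lesssim\Phi_m(h)+\overline{\mathrm{OPT}}_M.$$

For $m\le M$, Theorem 2 gives $\overline{\mathrm{OPT}}_M\lesssim R(M)/M\le R(m)/m\lesssim\overline{\mathrm{OPT}}_m$.

Finally, let $i\ge M$. Take $\lfloor i/j\rfloor$ copies of an optimal size-$j$ selection, and add fewer than $j$ arbitrary points to reach size $i$. This shows $\mathrm{OPT}_i\le\mathrm{OPT}_j+\Delta j/M$. Averaging over $i\in[M,2M]$ proves the last claim. □

## D PROOF OF THE LOWER BOUNDS

*Proof of Proposition 5.* **Part (a).** Select the quantiles of $h$ at levels $(i-\frac12)/j$ for $1\le i\le j$. The two distribution functions then differ by at most $1/(2j)$, so $\mathrm{OPT}_j\le1/(2j)$.

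Halász (1981) proved that, for an absolute constant $c>0$, any $N\ge2$ points of $[0,1]^2$ satisfy

$$\int_0^1\!\!\int_0^1\big|\#\{\text{points in }[0,x]\times[0,y]\}-Nxy\big|\,dx\,dy\ge c\sqrt{\log N}.$$

Apply this to the points $(c_i,i/N)$ for $i\le N$. For $m/N\le y<(m+1)/N$, the integral over $x$ is at most $1+\|\nu_m-m\,\mathrm{Leb}\|$. Since $W_1(h,\mathrm{Leb})=1/(4n)$, this is at most $2+\|\nu_m-mh\|$. Integrating over $y$ proves the claim.

**Part (b).** Let $g=\lceil1/\varepsilon\rceil$ and $s=n/g\le n\varepsilon$. Let $C$ consist of $s$ pairs of points, with all distances equal to 1. Each dataset chooses one point of every pair and places $g$ records there. Then $\mathrm{OPT}_j\le s/j$.

Choose the dataset uniformly. Switching one pair changes $g$ records, and $\varepsilon g\le2$. By group privacy, the expected mass that $q$ places on chosen points is at most $e^2$ times its expected mass on the other points. The latter is therefore at least $1/(1+e^2)$, and all of that mass must travel distance 1. □

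## E FURTHER EXTENSIONS

*Proof of Theorem 6.* For each $m$, let $\nu_m^*$ be an optimal size-$m$ multiset, or the supplied one, and put $E(m)=\|\nu^*_m-mh\|$. Replacing $\nu_m^*$ by a systematic sample when that is better, we may assume $E(m)\le2R(m)\le2\Gamma(m)$.

We fix the prefixes one at a time, starting from $\nu_0=0$ and $\nu_n=nh$. For a fixed size $m$, write $F(m)=\|\nu_m-mh\|$.

**Inserting one size.** Let $a<m<b$, where $a$ and $b$ are the nearest fixed sizes. Minimize $\|\nu-\nu_m^*\|$ over real measures $\nu$ of mass $m$ with $\nu_a\le\nu\le\nu_b$. This is a minimum-cost flow problem with integer data, so it has an integer optimum, which we take as $\nu_m$.

The convex combination of $\nu_a$ and $\nu_b$ with mass $m$ is feasible, and it lies within $\max\{F(a),F(b)\}$ of $mh$. Two triangle inequalities give

$$F(m)\le\max\{F(a),F(b)\}+2E(m).\tag{7}$$

First insert all sizes with $E(m)=0$. By (7), they have $F(m)=0$.

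Let $K$ be a large absolute constant. Run the following two steps for each of the thresholds $\tau=K^t$ in increasing order, starting below all positive values of $E$ and $\Gamma$.

**Step 1.** Consider the unfixed sizes with $\log(2m)E(m)\le\tau$. Divide them into classes according to $2^i\le\log(2m)<2^{i+1}$. By (7), an insertion in class $i$ adds at most $2\tau/2^i$ to the larger error of its two neighbors.

First insert the largest member of each class. These insertions raise the maximum of $F$ by at most $\sum_i2\tau/2^i\le4\tau$, and they separate the classes from one another.

Then insert the rest of each class by recursive medians. Class $i$ has fewer than $2^{2^{i+1}}$ members, so the recursion has depth at most $2^{i+1}$. This raises the maximum of $F$ by at most another $4\tau$.

**Step 2.** Let $m'\le n$ be the largest size with $\Gamma(m')\le\tau$, if there is one. Insert it if it is unfixed, which raises the maximum of $F$ by at most $4\tau$.

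For consecutive fixed sizes $a<b\le m'$, order $S=\nu_b-\nu_a$ by applying Theorem 3 to the histogram $h_S=S/(b-a)$. We have $(b-a)\|h_S-h\|\le F(a)+F(b)$. By (1) and (6), for $0<j<b-a$,

$$F(a+j)\le F(a)+\|S_j-jh_S\|+j\|h_S-h\|\lesssim F(a)+F(b)+\Gamma(j),$$

and $\Gamma(j)\le\tau$. All sizes up to $m'$ are now fixed.

**Total error.** Let $F_t$ be the maximum of $F$ over the fixed sizes after threshold $K^t$. We have shown $F_t\le C_1(F_{t-1}+K^t)$ for an absolute constant $C_1\ge1$. With $K=2C_1$, induction gives $F_t\le K^{t+1}$.

Size $m$ is fixed no later than the first threshold that is at least $\min\{\log(2m)E(m),\Gamma(m)\}$. Hence

$$F(m)\le K^2\min\{\log(2m)E(m),\Gamma(m)\}.$$

Dividing by $m$ and using (6) proves the bound. At most $n$ thresholds fix a new size, and the others can be skipped. The construction thus takes polynomial time once the $\nu_m^*$ are given. □

*Proof of Corollary 7.* Choose finite $1/t$-nets $C_t$ of $X$, and histograms $h_t$ on $C_t$ with denominators $n_t\to\infty$ and $W_1(h_t,\mu)\to0$. For each fixed $j$, the value $\mathrm{OPT}_j$ for $(h_t,C_t)$ converges to its value for $(\mu,X)$. Order each $n_th_t$ by Theorem 6. By compactness and a diagonal argument, along a subsequence the $i$th entry converges for every $i$. For each fixed $m$, the inequality of Theorem 6 passes to the limit. □
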